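# What Problem IDs Are Worth in Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-reinforcement learning (meta-RL) trains an agent on related problems so that it can solve a new one after brief exploration. DREAM (Liu et al., 2021) also gives the learner a one-hot ID for each training problem. These IDs describe nothing and are absent at test time, so one might expect a good enough algorithm to do without them. We show that this is false, and we determine how much IDs can be worth. On an explicit class of problems, a tabular version of DREAM learns optimal exploration in polynomially many trials, while *every* algorithm without IDs needs exponentially many. Conversely, we give a black-box reduction that removes the IDs from any algorithm. The two directions match. With $M$ problems and two episodes per trial, $T$ trials with IDs are worth $T^{\Theta(M^2)}$ trials without them in the worst case, and DREAM attains this advantage. With $N$ episodes per trial, the exponent becomes $M^{1+\Theta(1/N)}$ up to a logarithmic factor, and it never falls below order $M$.

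## 1 Introduction

An agent that has worked in many environments should know where to look when it enters another one. A delivery robot, for example, should learn that an unfamiliar building has a directory in its lobby. During training, it is easy to record which building each attempt took place in. We ask how much that record can matter.

Liu et al. (2021) built DREAM around such *problem IDs*. DREAM compresses each ID to the information needed for acting optimally, and then rewards exploration for recovering that information. In their experiments, it finds exploration strategies that end-to-end training misses. Their sample complexity result, however, compares two particular tabular algorithms. Both need exponentially many samples in the horizon, and the two bounds are polynomially related. A better architecture, optimizer or exploration bonus might therefore have matched DREAM without IDs.

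We rule this out. We construct problems in which progress toward good exploration is marked by clues about the task, while mistakes produce equally strong clues about something irrelevant. Telling the two apart requires combining rewards from many trials on the same problem. DREAM's encoder does this. Without IDs, the two kinds of clue have identical distributions.

We then ask how large the advantage can be. Two episodes in one problem reveal inner products between vectors of per-problem probabilities. We show that these inner products, together with one table of $O(M^2)$ numbers, suffice to simulate any learner that uses IDs.

Overall, our main contribution is a worst-case law for the value of problem IDs (Theorem 3). It combines an unconditional separation (Theorem 1) with a general reduction (Theorem 2). In the standard two-episode protocol, it shows that no algorithm can gain more from IDs than DREAM does, up to a constant factor in the exponent.

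## 2 Related Work

End-to-end methods such as RL² (Duan et al., 2016) and VariBAD (Zintgraf et al., 2019) use no IDs, and Norman and Clune (2023) count the need for IDs among DREAM's drawbacks. Exponential lower bounds are known for particular optimizers, such as softmax policy gradient (Li et al., 2021). Ours apply to every learner without IDs, even with unlimited computation.

The closest results concern latent MDPs, where a hidden context is redrawn in *every* episode. Kwon et al. (2021) prove a lower bound exponential in the number of contexts, and a polynomial upper bound when contexts are revealed in hindsight. Lee et al. (2023) extend the latter phenomenon to POMDPs. Without revealed contexts, Kwon et al. (2024) give a tabular upper bound with exponent $O(M)$. A meta-RL learner can replay the same problem within a trial, and the single-episode lower bounds do not cover this. Other analyses identify problems under separation assumptions (Brunskill and Li, 2013; Mutti and Tamar, 2024). We assume neither separation nor a small state space.

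Our proofs draw on work on mixture models. Mixtures can be unidentifiable from small groups of samples (Rabani et al., 2014; Vandermeulen and Scott, 2019), and in particular from second moments (Anandkumar et al., 2012). Kwon et al. (2023) use moment matching for lower bounds in RL. Our reduction uses minimum-distance estimation (Yatracos, 1985) and the determinant argument from linear bandits (Abbasi-Yadkori et al., 2011). For long trials, we use the idea of Diakonikolas and Kane (2020) of covering the near-zero set of polynomials derived from moments. We bound the cover by a cube-counting argument in the style of Vitushkin (see Yomdin and Comte, 2004).

## 3 Preliminaries

**Meta-reinforcement learning.** A *problem* is a finite episodic MDP with returns in $[0,1]$. A *family* $f$ consists of $M$ problems with common states and actions, indexed by an ID $\mu\in[M]$. An *agent* is a pair $(\pi^{\rm exp},\pi^{\rm task})$. At test time, $\mu$ is drawn uniformly and hidden. The agent runs one exploration episode, followed by one exploitation episode that may depend on the first. We write $\mathcal J_f$ for the expected exploitation return. An agent is $\varepsilon$-optimal if $\mathcal J_f$ is within $\varepsilon$ of its maximum over agents.

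**Learners.** A learner knows a finite class $\mathcal F$ of families and interacts with an unknown $f\in\mathcal F$. Each training trial draws a fresh uniform $\mu$ and runs $N\ge2$ episodes in that problem. The standard protocol has $N=2$. An *ID learner* sees $\mu$ in every training trial, and an *ID-free learner* never does. Both are arbitrary adaptive randomized algorithms that output an agent.

**DREAM.** DREAM first chooses an encoding $z$ of $\mu$ that minimizes $I(z;\mu)$, subject to $\pi^{\rm task}(\cdot\mid z)$ being optimal in every problem. It then trains a decoder $q$ and an exploration policy to maximize $\mathbb E\log q(z\mid\tau^{\rm exp})$, where $\tau^{\rm exp}$ is the exploration trajectory. At test time, the decoder supplies $z$.

Logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between uses.

## 4 Separating Learners with and without IDs

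### 4.1 The Problem with Anonymous Trials

A *test* $e=(\pi,E)$ consists of a single-episode policy and a set of trajectories. Let $P_\mu(e)$ be the probability that $\pi$ produces a trajectory in $E$ in problem $\mu$. An ID learner can estimate each $P_\mu(e)$. An ID-free learner that runs tests $e_1,\dots,e_k$ in one trial, with $k\le N$, sees all of them succeed with probability

$$\frac1M\sum_{\mu}P_\mu(e_1)\cdots P_\mu(e_k).\tag{1}$$

It therefore sees only moments of degree at most $N$. Our constructions place the route to good exploration in what these moments leave undetermined.

### 4.2 Lock Classes

We extend the combination lock in Appendix C.2 of Liu et al. (2021). A *lock class* has one family for each key $x\in[A]^n$. A problem is a pair $(j,b)$, with a *sector* $j\in\{0,\dots,L-1\}$, where $L\ge3$, and a *variant* $b$ in a finite set $B$. Thus $M=L|B|$. Each variant has an offset $u(b)\in\{0,\dots,K-1\}$, and the goal direction is

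$$\theta(j,b)=\frac{2\pi}{L}\Big(j+\frac{u(b)}K\Big).$$

Let $Z$ be the set of all $LK$ such angles. An episode proceeds as follows.

1. The agent picks a heading $\psi\in Z$ and receives a Bernoulli reward with mean $(1+\cos(\psi-\theta))/2$.
2. It types symbols $a_1,\dots,a_n\in[A]$, receiving no further reward. The state records its actions.
3. The final state displays a *sign* $o$. If the typed string is $x$, the sign shows $\theta$. Otherwise it shows a clue $(i,a_i,y)$, where $i\in[n]$ is uniform and $y\in\{\pm1\}$ has mean $c^x_{i,a_i}(b)$.

All draws use fresh randomness. The *clue table* $c^x_{i,a}(b)\in[-\frac12,\frac12]$ completes the specification. Its *moments of degree* $k$ are the averages over $b$ of products of $k$ entries, with repetition allowed. An agent that types $x$ during exploration and then follows the sign achieves $\mathcal J=1$.

A lock class is *paired* if $B=[m]\times\{\pm1\}^2$, the offset of $b=(k,\sigma,w)$ enumerates the $K=2m$ pairs $(k,\sigma)$, and

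$$c^x_{i,a}(k,\sigma,w)=\sigma\, g^x_{i,a}(k)+w\,h^x_{i,a}(k)\tag{2}$$

for vectors $g^x_{i,a},h^x_{i,a}\in\mathbb R^m$. The bit $\sigma$ affects the optimal heading, while $w$ is a distractor.

### 4.3 A Tabular Implementation of DREAM

As in the tabular analysis of Liu et al., we use uniformly random actions, sample means and a count-based decoder. We index the decoder by the sign, and the exploration values by timestep and symbol, so that all tables have polynomial size.

1. **Data.** Act uniformly at random for half of the trials, using the first two episodes of each.
2. **Encoder and exploitation policy.** Let $\hat z(\mu)$ be the heading with the highest mean exploitation reward for ID $\mu$. The policy $\pi^{\rm task}(\cdot\mid z)$ picks heading $z$.
3. **Decoder.** Let $\hat q(z\mid o)$ be the frequency of $\hat z(\mu)=z$ among exploration episodes with sign $o$.
4. **Exploration policy.** Let $\hat Q(t,a)$ be the mean of $\log\hat q(\hat z(\mu)\mid o)$ over exploration episodes with $a_t=a$. At step $t$, type $\arg\max_a\hat Q(t,a)$.
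5. **Refit.** Run this exploration policy in the remaining trials and update the decoder counts.

When the best headings are unique, step 2 solves DREAM's bottleneck problem exactly for the estimated rewards. Any feasible encoding must determine the best heading, and that heading itself is feasible. The algorithm uses IDs only to group trials.

## 5 Analysis of the Value of Problem IDs

### 5.1 An Exponential Separation

**Theorem 1.** *For all sufficiently large $n$ and all $2\le N\le n$, there is a lock class with $A=2$ and $M=4n(N+1)$ such that:*

*(a) For every key, DREAM outputs an agent with $\mathcal J=1$ after $\mathrm{poly}(n)$ trials, with probability at least $0.9$.*

*(b) For a uniform key, every ID-free learner using $T$ trials reaches $\mathcal J\ge7/8$ with probability at most $(NT+8)2^{-n}$.*

*(c) The bound in (b) also holds for every learner that sees IDs but not rewards.*

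*Parts (b) and (c) remain true if the learned exploration policy is paired with the best exploitation policy for the true family.*

The proof is in Appendix A. Part (b) covers end-to-end training with any architecture, and all ID-free model learning and intrinsic rewards. Part (c) covers exploration objectives that use IDs but consider only the dynamics. The last sentence shows that the obstacle goes beyond the chicken-and-egg problem described by Liu et al., because it persists when exploitation is already solved.

### 5.2 Removing the IDs from Any Learner

For an integer $r\ge1$, let $D_r(M)$ be the largest integer $s\ge0$ with $\binom{s+r}{r}\le M$.

**Theorem 2.** *Fix a finite class $\mathcal F$, an ID learner using $T$ trials, and $\varepsilon\in(0,1)$. There is an ID-free learner with the following property. For every $f\in\mathcal F$ and every $J_0$, if the ID learner reaches $\mathcal J_f\ge J_0$ with probability at least $2/3$, then the ID-free learner reaches $\mathcal J_f\ge J_0-\varepsilon$ with probability at least $0.9$. It uses at most*

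$$\min\Big\{(2MNT)^{CM^2},\;C_{M,N}\,T^{\,CM(1+D_{\lfloor N/2\rfloor}(M))}\Big\}\cdot\big(\log(2|\mathcal F|)+\varepsilon^{-2}\big)$$

*trials, where $C_{M,N}$ depends only on $M$ and $N$.*

The proof is in Appendix B. The bound has no further dependence on the states, actions or horizon.

The reduction finds fewer than $3M$ *anchor* tests whose probability vectors approximately span all the others it needs. It can do this using (1) alone. Given the table of per-problem anchor probabilities, it can then generate synthetic episodes from any requested problem. It tries every plausible table and validates the resulting agents. Longer trials leave fewer plausible tables.

### 5.3 The Worst-Case Value of IDs

Consider all classes with at most $M$ problems per family and $\log|\mathcal F|\le T$ on which some ID learner is $\frac1{16}$-optimal after $T$ trials. Let $\Gamma(M,N,T)$ be the supremum, over these classes, of the number of trials that the best ID-free learner needs to be $\frac18$-optimal. Both guarantees must hold with probability at least $2/3$ on every family.

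**Theorem 3.** *There is a universal $M_0$ such that the following hold for all $M\ge M_0$.*

*(a) If $N\in\{2,3\}$ and $T\ge M^{23}$, then*
$$T^{cM^2}\le\Gamma(M,N,T)\le T^{CM^2}.$$
*The lower bound holds with DREAM as the ID learner.*

*(b) For every $N\ge2$ and all $T\ge T_0(M,N)$,*
$$T^{\,cM(1+D_N(M))}\le\Gamma(M,N,T)\le T^{\,CM(1+D_{\lfloor N/2\rfloor}(M))}.$$

The proof is in Appendix C. For large $T$, the theorem gives the following exponents.

| Episodes per training trial | Exponent of $T$ |
|---|---|
| $N=2$ or $3$ | $\Theta(M^2)$ |
| any $N\ge2$ | between $cM^{1+1/N}$ and $CM^{1+1/\lfloor N/2\rfloor}\log M$ |
| $N=\lceil\log M\rceil$ | $\Theta(M\log M)$ |
| $N\ge3\sqrt M$ | $\Theta(M)$ |

## 6 Conclusion

In summary, one-hot IDs can save exponentially many trials over every method that ignores them. In the standard protocol, all they provide beyond a polynomial factor is a table of $O(M^2)$ numbers, and DREAM can gain the full worst-case advantage from it.

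The results have limits. The hard state spaces are exponentially large, as in the example of Liu et al. We analyze tabular DREAM rather than its neural implementation. The reduction bounds trials and not computation. Finally, the bounds in Theorem 3(b) do not match for every $N$. The first open case is $N=4$.

## A Analysis of Lock Classes

The *jammed* version of a family shows a clue even when the key is typed. The real and jammed versions can be coupled to agree until the key is first typed.

### A.1 Learners without IDs

**Lemma 1.** *Consider a lock class with $L>N$ or $K=1$. Suppose that, for any two keys, corresponding clue moments of degree at most $N$ differ by at most $\Delta$. For a uniform key, an ID-free learner using $T$ trials reaches $\mathcal J\ge7/8$ with probability at most*
$$(NT+8)A^{-n}+2^NT\Delta,$$
*even when its exploitation policy is replaced by the best one.*

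*Proof.* We use the fact that a trigonometric polynomial of degree less than $L$ averages to its constant term over any $L$ equally spaced angles.

**Step 1: an exploration policy is good for at most eight keys.** Consider a jammed test trial, and reveal $x$ and $b$ to the exploitation policy. Let $\psi$ be the exploration heading, and encode its reward as $\rho\in\{\pm1\}$. Given $b$, $\psi$ and $\rho$, the rest of the trajectory is independent of $j$. If the exploitation heading is $\psi_\rho$, then, since $L\ge3$,

$$\mathbb E\cos(\psi_\rho-\theta)=\sum_{\rho=\pm1}\mathbb E_j\Big[\frac{1+\rho\cos(\psi-\theta)}2\cos(\psi_\rho-\theta)\Big]=\sum_{\rho=\pm1}\frac{\rho\cos(\psi-\psi_\rho)}4\le\frac12 .$$

So the jammed return is at most $3/4$. By the coupling, the real return is at most $3/4+p(x)$, where $p(x)$ is the probability that the exploration policy types $x$. Before typing, that policy observes only $\rho$, which is a fair coin for every key. Hence $\sum_xp(x)=1$. Call $x$ *covered* if $p(x)\ge1/8$. At most eight keys are covered, and $\mathcal J\ge7/8$ requires the true key to be covered.

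**Step 2: jammed trials reveal little about the key.** Fix the transcript of one trial. In episode $l$, let $\psi_l$ be the heading, $\rho_l$ the encoded reward, and $(i_l,a_l,y_l)$ the clue. The probability of the transcript is the product of the learner's action probabilities and

$$(4n)^{-N}\,\mathbb E_b\Big[\prod_{l=1}^N\big(1+y_l\,c^x_{i_l,a_l}(b)\big)\;\mathbb E_j\prod_{l=1}^N\big(1+\rho_l\cos(\psi_l-\theta(j,b))\big)\Big].$$

The inner expectation does not depend on $b$. If $K=1$ this is immediate, and if $L>N$ it follows from the averaging fact. The key therefore enters only through $\mathbb E_b\prod_l(1+y_lc^x_{i_l,a_l}(b))$. Expanding the product shows that changing the key changes this factor by at most $2^N\Delta$.

The remaining factors sum to one over transcripts, because they describe a trial whose clue bits are fair coins. So the laws of a jammed trial under two keys are within $2^N\Delta$ in total variation, whatever the past. The laws of the whole training run are within $2^NT\Delta$.

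**Step 3: conclusion.** Let $E_x$ be the event that $x$ is typed during training or covered by the output. The real success probability under key $x$ is at most the jammed probability of $E_x$ under key $x$. By Step 2, this exceeds the jammed probability of $E_x$ under a fixed key $x_0$ by at most $2^NT\Delta$. Every run lies in at most $NT+8$ of the events $E_x$. Averaging over $x$ proves the lemma. ∎

### A.2 Sample Complexity of DREAM

For $|t|<1$, let
$$\phi(t)=\frac{(1+t)\log(1+t)+(1-t)\log(1-t)}2=\sum_{l\ge1}\frac{t^{2l}}{2l(2l-1)}.$$
The coefficients sum to $\log2$, so
$$t^2/2\le\phi(t)\le t^2/2+t^4/5.\tag{3}$$
In a paired class, define $I^x_{i,a}=\frac1m\sum_k\phi(g^x_{i,a}(k))$. The class has *margin* $\gamma>0$ if $I^x_{i,x_i}\ge I^x_{i,a}+\gamma$ for all $x$, all $i$ and all $a\ne x_i$.

**Lemma 2.** *On a paired class with margin $\gamma$, DREAM with*
$$T=2\big\lceil C(M^6+n^3AM\gamma^{-2})\log(nAM)\big\rceil$$
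*trials outputs an agent with $\mathcal J=1$ with probability at least $0.95-TA^{-n}$.*

*Proof.* The random exploration episodes type the key with total probability at most $TA^{-n}$. At this cost, we may treat them as jammed.

The heading $\theta$ beats every other heading by at least $\sin^2(\pi/|Z|)\ge4/|Z|^2$, where $|Z|=M/2$. Each pair $(\mu,\psi)$ has probability $1/(M|Z|)$. Chernoff and Hoeffding bounds show that $O(M^6\log M)$ trials give $\hat z(\mu)=\theta(\mu)$ for all $\mu$, with probability at least $0.99$. On this event, all later statistics equal those computed with $z=\theta$, which we now analyze.

The heading $z$ determines $(j,k,\sigma)$. Averaging (2) over $w$ gives, for $o=(i,a,y)$,
$$\Pr(o,z)=\frac{1+y\sigma g^x_{i,a}(k)}{2nA|Z|}\ge\frac1{4nA|Z|},\qquad q(z\mid o)=\frac{1+y\sigma g^x_{i,a}(k)}{|Z|}.$$
Therefore
$$Q(t,a):=\mathbb E[\log q(z\mid o)\mid a_t=a]=-\log|Z|+\frac{I^x_{t,a}}n+\frac1{nA}\sum_{i\ne t}\sum_{a'}I^x_{i,a'}.$$
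This is maximized at $a=x_t$, with a gap of at least $\gamma/n$.

By the multiplicative Chernoff bound, with probability at least $0.99$ every count of a pair $(o,z)$ is within a factor $e^{\pm\gamma/(16n)}$ of its mean. Then $|\log\hat q-\log q|\le\gamma/(8n)$ everywhere. Also, $\log q$ lies in an interval of length $\log3$. So, with probability at least $0.99$, its sample mean over episodes with $a_t=a$ is within $\gamma/(8n)$ of $Q(t,a)$ for all $t$ and $a$. Hence $|\hat Q-Q|\le\gamma/(4n)$, and the greedy policy types $x$.

Every sign in the remaining trials then shows $\theta$. With probability at least $0.99$, every heading appears. The decoder maps each of these signs to the correct heading, so $\mathcal J=1$. A union bound completes the proof. ∎

### A.3 Proof of Theorem 1

Take the paired class with $A=2$, $m=n$ and $L=N+1$ given by

$$c^x_{i,a}(k,\sigma,w)=\frac12\mathbf 1[i=k]\cdot\begin{cases}\sigma&\text{if }a=x_i,\\ w&\text{otherwise.}\end{cases}$$

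(a) The margin is $\phi(1/2)/n\ge1/(8n)$, so Lemma 2 applies with $T=\mathrm{poly}(n)$. For large $n$ we have $T2^{-n}\le0.05$.

(b) Rename the variant $(k,\sigma,w)$ as $(k,s_1,s_2)$, where $s_a=\sigma$ if $a=x_k$ and $s_a=w$ otherwise. For each key, this is a bijection of $B$. The clue table becomes $\frac12\mathbf 1[i=k]s_a$, which does not involve $x$. So Lemma 1 applies with $\Delta=0$.

(c) Assign the IDs according to $(j,k,s_1,s_2)$. This choice affects neither (a) nor (b). Given the ID, the jammed dynamics do not depend on $x$. A learner that sees no rewards thus has the same jammed law under every key. Steps 1 and 3 of Lemma 1 give the bound. ∎

## B Removing the IDs

Throughout this appendix, set
$$\alpha=\frac1{24NT\sqrt M},\qquad \xi=\frac{\alpha^4}{12M}.$$
A *list procedure of size* $\Lambda$ takes tests $e_1,\dots,e_k$ with $k<3M$, uses at most $\Lambda$ ID-free trials, and returns at most $\Lambda$ tables in $\mathbb R^{M\times k}$. With probability at least $1-1/(120M)$, one of these must be *correct*, meaning within $\xi$ of $(P_\mu(e_l))_{\mu,l}$ in every entry.

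### B.1 Simulation from a List

**Lemma 3.** *Given a list procedure of size $\Lambda$, the guarantee of Theorem 2 can be achieved with $\Lambda^2(2MNT)^C(\log(2|\mathcal F|)+\varepsilon^{-2})$ trials.*

*Proof.* Let $v(e)=M^{-1/2}(P_\mu(e))_\mu$, so that $\|v(e)\|\le1$. By (1), ID-free trials estimate any inner product $\langle v(e),v(e')\rangle$. We maintain anchor tests $e_1,\dots,e_k$, initially none. Let $V$ be the unknown matrix with columns $v(e_l)$.

**The algorithm.** At the start of each *epoch*, run the list procedure on the current anchors. For each listed table $\tilde P$, simulate the ID learner $R=\lceil\log_2(120M)\rceil$ times, drawing its random seed and its IDs ourselves. Given its seed and its past, the learner requests each episode by specifying an ID $\mu$ and a policy $\pi$. We answer as follows.

1. Let $\mathcal Q$ be the set of trajectory laws of $\pi$ in all problems of all families in $\mathcal F$. Form the tests $(\pi,\{\tau:Q(\tau)>Q'(\tau)\})$ for $Q,Q'\in\mathcal Q$. There are at most $(M|\mathcal F|)^2$ of them.
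2. For each such test $e$, estimate all inner products among $v(e)$ and the anchor vectors, including squared norms, to accuracy $\xi$. Use fresh trials. Since the tests share one policy, the same trials serve all of them.
3. *Accept* $e$ if some $\beta(e)\in\mathbb R^k$ with $\|\beta(e)\|\le1/\alpha$ makes the resulting estimate of $\|v(e)-V\beta(e)\|^2$ at most $2\alpha^2$. If any test is not accepted, add one such test to the anchors and start a new epoch.
4. Otherwise set $\hat P(e)=\sum_l\beta_l(e)\tilde P_{\mu,l}$. Choose $Q\in\mathcal Q$ to minimize $\max_{e=(\pi,E)}|Q(E)-\hat P(e)|$, and return a sample from $Q$.

Abort if the number of anchors reaches $3M$. When an epoch finishes, estimate the return of each of its at most $\Lambda R$ agents to accuracy $\varepsilon/2$, and output the best.

**Number of trials.** There are at most $3M\Lambda RNT$ requests, and each involves at most $9M^2$ pairs of policies. By Hoeffding's inequality, $O(\xi^{-2}\log(2MNT\Lambda|\mathcal F|))$ trials per pair make all inner product estimates accurate, except with probability $1/40$. Validation needs $O(\Lambda R\varepsilon^{-2}\log(2\Lambda R))$ trials to have the same failure probability. The lists cost at most $3M\Lambda$ trials. These sum to the stated bound.

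**The algorithm does not abort.** Suppose the estimates are accurate. For $\|\beta\|\le1/\alpha$, the estimate of $\|v-V\beta\|^2$ has error at most
$$\xi(1+\|\beta\|_1)^2\le12M\xi/\alpha^2=\alpha^2.\tag{4}$$
If a test with vector $v$ is not accepted, then $\|v-V\beta\|^2>\alpha^2$ whenever $\|\beta\|\le1/\alpha$. For all other $\beta$, we have $\alpha^4\|\beta\|^2>\alpha^2$. With $\Sigma=I+\alpha^{-4}VV^\top$, the ridge regression identity gives
$$v^\top\Sigma^{-1}v=\min_\beta\big\{\|v-V\beta\|^2+\alpha^4\|\beta\|^2\big\}>\alpha^2.$$
Adding this anchor multiplies $\det\Sigma$ by $1+\alpha^{-4}v^\top\Sigma^{-1}v>\alpha^{-2}$. With $3M$ anchors, we would have
$$\alpha^{-6M}<\det\Sigma\le(\operatorname{tr}\Sigma/M)^M\le(1+3\alpha^{-4})^M.$$
This is false for $\alpha\le1/2$, so some epoch finishes. The argument does not require any listed table to be correct.

**A correct table gives a faithful simulation.** By (4), an accepted test satisfies $\|v(e)-V\beta(e)\|\le\sqrt3\,\alpha$. If $\tilde P$ is correct, then
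$$|\hat P(e)-P_\mu(e)|\le\sqrt{3M}\,\alpha+\xi\|\beta(e)\|_1\le2\alpha\sqrt M.$$
The true trajectory law $Q^*$ belongs to $\mathcal Q$. The chosen $Q$ therefore also matches $\hat P$ within $2\alpha\sqrt M$ on every test. Applying both bounds to the event $\{Q>Q^*\}$ gives $\mathrm{TV}(Q,Q^*)\le4\alpha\sqrt M$.

Couple a simulation that uses a correct table with a real run of the ID learner, one episode at a time. Conditional on everything before this simulation, the probability that it finishes with accurate estimates and outputs an agent with $\mathcal J_f<J_0$ is at most
$$\frac13+4NT\alpha\sqrt M=\frac12.$$
The probability that this happens in all $R$ repetitions for the first correct table of some epoch is at most $3M2^{-R}\le1/40$. The probability that some epoch has no correct table is also at most $1/40$.

Outside the four failure events, the finished epoch contains an agent with $\mathcal J_f\ge J_0$, and validation returns one with $\mathcal J_f\ge J_0-\varepsilon$. The total failure probability is at most $0.1$. ∎

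### B.2 Shorter Lists from Longer Trials

In this subsection, constants may depend on $M$ and $N$. We use two published facts.

- **Sublevel sets** (Carbery and Wright, 2001, with equivalence of norms). Let $q$ be a polynomial of degree at most $r$ in $k$ variables whose largest coefficient has magnitude one. Then $\{y\in[0,1]^k:|q(y)|\le t\}$ has volume at most $C_{k,r}t^{1/r}$.
- **Connected components** (Milnor, 1964). For a subset of $\mathbb R^k$ defined by finitely many non-strict polynomial inequalities, the number of connected components is bounded in terms of $k$, the number of inequalities and their degrees.

**Lemma 4.** *Let $1\le r\le N/2$ be an integer and let $s=D_r(M)$. There is a list procedure of size $C\xi^{-Ms-4r(s+1)}$.*

*Proof.* Let $y_\mu=(P_\mu(e_l))_l\in[0,1]^k$. It suffices to find $C\xi^{-s}$ cubes of side $\xi$ that together contain every $y_\mu$. The list then consists of all assignments of cube centers to IDs. If $k\le s$, a grid suffices, so assume $k>s$.

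Let $\delta=c\,\xi^{2r(s+1)}$, with $c$ small. By (1), $C\delta^{-2}$ trials estimate all moments of degree at most $2r$ of the points $y_\mu$ within $\delta$, with the required probability. Choose any points $y'_1,\dots,y'_M\in[0,1]^k$ whose moments are within $\delta$ of these estimates. When the estimates are accurate, the true points qualify. If no points qualify, return an arbitrary table.

For each set $S$ of $s+1$ coordinates, the polynomials of degree at most $r$ in those coordinates form a space of dimension $\binom{s+1+r}{r}>M$. So some nonzero $q_S$ in this space vanishes at every $y'_\mu$. Scale its largest coefficient to magnitude one. Comparing the averages of $q_S^2$ over the two point sets shows that every $y_\mu$ lies in
$$X=\{y\in[0,1]^k:\ |q_S(y)|\le C\sqrt\delta\ \text{ for all }S\}.$$

Shift the lattice $\xi\mathbb Z^k$ uniformly at random. For each $S$, the expected number of points of its projection that lie in $\{y_S\in[0,1]^S:|q_S(y_S)|\le C\sqrt\delta\}$ is at most $C\delta^{1/(2r)}\xi^{-(s+1)}$. For small $c$, these expectations sum to less than one. Fix a shift with no such points. Call an affine subspace a *grid flat* if it is obtained by fixing some coordinates, possibly none, to lattice values. A grid flat that meets $X$ fixes at most $s$ coordinates, so at most $C\xi^{-s}$ grid flats meet $X$.

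Consider a closed lattice cube that meets $X$. Let $F$ be a face of smallest dimension that meets $X$, possibly the cube itself. Then $X$ misses the relative boundary of $F$. So the relative interior of $F$ contains a whole connected component of $X\cap\operatorname{aff}(F)$. Each grid flat meets $X$ in at most $C$ components, and each face belongs to at most $2^k$ cubes. Hence at most $C\xi^{-s}$ cubes meet $X$. ∎

### B.3 Proof of Theorem 2

Listing all tables on a grid of spacing $\xi$ requires no trials and gives $\Lambda\le(1+1/\xi)^{3M^2}$. Lemma 3 then gives the first bound.

For the second bound, apply Lemma 4 with $r=\min\{\lfloor N/2\rfloor,M\}$. Since $D_r(M)=0$ for all $r\ge M$, we have $s=D_{\lfloor N/2\rfloor}(M)$. Moreover, $1/\xi=O_{M,N}(T^4)$ and $Ms+4r(s+1)\le5M(s+1)$. Lemma 3 completes the proof. ∎

## C Proof of Theorem 3

Both upper bounds follow from Theorem 2 with $\varepsilon=1/16$ and $\log|\mathcal F|\le T$. It remains to prove the lower bounds.

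### C.1 Two or Three Episodes

We hide the key in how a fixed Gram matrix splits into a task-relevant part and an irrelevant part.

Let $d=\lfloor M/48\rfloor$ and $A=\lfloor T^{1/23}\rfloor\ge M$. We build a paired class with $L=4$, $m=3d$ and $n=d^2$. It has $48d\le M$ problems and satisfies $\log|\mathcal F|=d^2\log A\le T$. Identify lock positions with pairs $i=(l,l')\in[d]^2$. Using the standard basis $\mathbf e_1,\dots,\mathbf e_{3d}$, define

$$\nu_{l',a}=\cos\Big(\frac{2\pi a}A\Big)\mathbf e_{d+l'}+\sin\Big(\frac{2\pi a}A\Big)\mathbf e_{2d+l'},\qquad p_{i,a}=\mathbf e_l+\nu_{l',a},$$

$$Y=\frac1{2d}\sum_{i=(l,l')}\mathbf e_l\,\nu_{l',x_i}^\top,\qquad G=\frac12I+Y+Y^\top.$$

The $d^2$ matrices in the sum are orthonormal, so $\|Y\|_F=1/2$. Since $Y$ occupies one off-diagonal block, $\|Y+Y^\top\|_{\rm op}=\|Y\|_{\rm op}\le1/2$. Thus $0\preceq G\preceq I$. With $\kappa=1/(2A\sqrt d)$, set
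$$g^x_{i,a}=\kappa\,G^{1/2}p_{i,a},\qquad h^x_{i,a}=\kappa\,(I-G)^{1/2}p_{i,a}.$$
Then $\|g^x_{i,a}\|^2+\|h^x_{i,a}\|^2=2\kappa^2$, so every clue mean has magnitude at most $2\kappa\le1/2$.

**The moments do not depend on the key.** The first and third moments vanish by the symmetry $(\sigma,w)\mapsto(-\sigma,-w)$. The second moments are
$$\mathbb E_b\,c^x_{i,a}c^x_{i',a'}=\frac{\langle g^x_{i,a},g^x_{i',a'}\rangle+\langle h^x_{i,a},h^x_{i',a'}\rangle}m=\frac{\kappa^2}m\langle p_{i,a},p_{i',a'}\rangle.$$
Lemma 1 therefore applies with $\Delta=0$. An ID-free learner that succeeds with probability $2/3$ after $T'$ trials must have $3T'+8\ge\frac23A^{d^2}$. For large $M$, we have $A\ge T^{1/46}$ and $d\ge M/49$. Hence $T'\ge T^{cM^2}$.

**DREAM finds the key.** By construction,
$$\|g^x_{i,a}\|^2=\kappa^2\,p_{i,a}^\top Gp_{i,a}=\kappa^2\Big(1+\frac1d\cos\frac{2\pi(a-x_i)}A\Big).$$
We also have $1-\cos(2\pi/A)\ge8/A^2$ and $\sum_kg^x_{i,a}(k)^4\le4\kappa^4$. For $a\ne x_i$, inequality (3) gives
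$$m\,(I^x_{i,x_i}-I^x_{i,a})\ge\frac{4\kappa^2}{dA^2}-\frac45\kappa^4\ge15\kappa^4.$$
So the margin is at least $1/(4A^4d^3)$. By Lemma 2, DREAM needs $O(A^9d^{13}\log A)$ trials. For large $M$, this is at most $A^{23}\le T$, and the failure probability is at most $0.05+A^{23-d^2}\le0.1$. This proves part (a). ∎

### C.2 Any Number of Episodes

Let $m=\lfloor M/3\rfloor$. Choose a dimension $s$ and a degree $r$ by
$$(s,r)=\begin{cases}(D_N(M),\,N)&\text{if }D_N(M)\ge8,\\ (1,\,\lfloor m/2\rfloor)&\text{otherwise.}\end{cases}$$
In both cases $s\ge(1+D_N(M))/8$.

Consider the polynomial map that sends $m$ points $t_1,\dots,t_m\in(0,1)^s$ to their moments of degrees $1$ through $r$. It has $\binom{s+r}{r}-1\le ms/2$ coordinates. In the first case this holds because $M-1\le4m$, and in the second it is immediate.

The rank of this map is maximal on a dense open set. Choose a configuration of distinct points in that set, and let $n=\lceil ms/2\rceil$. By the constant rank theorem, the level set through this configuration contains a bi-Lipschitz image of $[0,1]^n$. Take this image small enough that the $m$ points stay in fixed, separated neighborhoods. None of these choices depends on $T$.

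For $A\ge2$ and $x\in[A]^n$, let $(t^x_1,\dots,t^x_m)$ be the image of $x/A$. Distinct keys give configurations at distance $\Omega_{M,N}(1/A)$ with identical moments up to degree $r$. Define a lock class with $L=3$, $K=1$, $B=[m]$ and
$$c^x_{i,a}(b)=\frac{t^x_b(l(i))}{A},$$
where $l(i)\in[s]$ is congruent to $i$ modulo $s$. Since $n\ge s$, every coordinate appears in some clue.

**With IDs.** The learner always types the same string. If the lock opens, it has found the key. Otherwise, $O_{M,N}(A^4)$ trials estimate the clue means of every ID within any fixed multiple of $A^{-2}$, with probability at least $2/3$. This locates each $t^x_b$ within an arbitrarily small fixed multiple of $1/A$. The separated neighborhoods identify $b$, and the configuration identifies $x$. We may therefore take $A=\Theta_{M,N}(T^{1/4})$, and then $\log|\mathcal F|=n\log A\le T$ for large $T$.

**Without IDs.** In the first case, Lemma 1 applies with $\Delta=0$. In the second case, only moments of degree above $r$ can differ, and these lie in $[0,A^{-(r+1)}]$. Since $r+1\ge n$, we have $\Delta\le A^{-n}$. In both cases, success with probability $2/3$ after $T'$ trials requires
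$$(N+2^N)T'+8\ge\tfrac23A^n.$$
For $T\ge T_0(M,N)$, this gives $T'\ge T^{n/5}\ge T^{\,cM(1+D_N(M))}$, with $c$ universal. This proves part (b). ∎

### C.3 The Exponents in Section 5.3

The inequalities $(1+s/r)^r\le\binom{s+r}{r}\le(s+1)^r$ give
$$\lfloor M^{1/r}\rfloor-1\le D_r(M)\le r(M^{1/r}-1)\le M^{1/r}\log M.$$
This yields the second row of the table and the upper bound in the third. For $N=\lceil\log M\rceil$, the inequality $\binom{s+N}{N}\le2^{s+N}$ gives $D_N(M)\ge\lfloor\log_2M\rfloor-N=\Omega(\log M)$, which is the lower bound in the third row. Finally, if $N\ge3\sqrt M$ and $r=\lfloor N/2\rfloor$, then $\binom{r+2}{2}>(r+1)^2/2>M$. Hence $D_r(M)\le1$, which gives the last row.
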